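# Bārzdiņš' Conjecture Holds for Dense Classes and for Refutable Inference

Claude

*Autonomous unpublished manuscript*

**Abstract**

A class of recursive functions is *robustly* learnable if all its images under general recursive operators can be identified in the limit. Bārzdiņš conjectured that every such class can be learned by enumeration, and Fulk showed that this is false. We determine exactly where the conjecture is true. Call a class *thick* if one of its images is dense in the space of $\{0,1\}$-valued functions. Dense classes are thick, as are the classes that are complete for learning in the limit and all classes containing the constant functions. We prove that every thick robustly learnable class can be learned by enumeration. Conversely, every robustly learnable class that is not thick is contained in a counterexample to the conjecture.

The same argument proves the conjecture, with no assumption on the class, for machines that must either identify or refute each recursive function. This holds for all three modes of refutation studied by Jain, Kinber, Wiehagen and Zeugmann, and for any number of anomalies. Finally, we determine all inclusions between the robust versions of their learning types.

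## 1. Introduction

A learning machine receives the values of an unknown recursive function and has to converge to a program for it. The oldest method for this task is Gold's identification by enumeration [7]: fix an effective list of total functions, and always conjecture the first one that fits the data. The classes learnable in this way form the type **NUM**. The type **Ex** of all classes learnable in the limit is strictly larger. However, the usual witnesses consist of functions that carry their own programs in coded form. Does learning ever need more than enumeration, once such codes are ruled out?

Bārzdiņš proposed to rule them out by demanding that learnability survive effective transformations of the data. A class $\mathcal C$ is *robustly* learnable if $\Theta(\mathcal C)$ is learnable for every general recursive operator $\Theta$. In these terms, his conjecture says that every robustly **Ex**-learnable class is in **NUM**. Fulk [6] refuted it, and Jain, Smith and Wiehagen [12] showed that robust learning has a rich structure.

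We come to this question from *refutable* learning, where a machine has to identify each recursive function or signal its failure. Jain, Kinber, Wiehagen and Zeugmann [11] studied three such types, $\mathbf{RefEx}\subset\mathbf{WRefEx}\subset\mathbf{RelEx}$. They showed that even the smallest contains classes of predicates outside **NUM**. They contrasted this with Grabowski's theorem [8] that no such class can be learned if non-recursive functions must be refuted too. Thus it is natural to ask whether refutable learning goes beyond enumeration robustly.

It does not. The proof uses only one feature of refutable learning, namely closure under union, and it therefore yields a theorem about unrestricted **Ex**-learning. Call a class *thick* if one of its images is dense among the $\{0,1\}$-valued functions, and *thin* otherwise. Our main results are the following.

- Every thick robustly **Ex**-learnable class is in **NUM** (Theorem 2). In particular, *every* counterexample to Bārzdiņš' conjecture ceases to be robustly learnable when the constant functions are added to it.

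- Every thin robustly **Ex**-learnable class is contained in a counterexample (Theorem 3). So thickness is exactly the condition under which the conjecture holds for all superclasses of a robustly learnable class.

- A class is robustly **RelEx**-learnable iff it is in **NUM** (Theorem 4). The anomaly hierarchies of [11] collapse under robustness, the three modes of refutation remain distinct, and refutable **Bc**-learning remains stronger than enumeration (Proposition 2 and Theorem 5).

The closest earlier positive results are of two kinds. First, the conjecture is known to hold for machines that are reliable on *all total* functions, see Zeugmann [18] and Case, Jain, Stephan and Wiehagen [2]. For those machines, classes of predicates are already covered by Grabowski's theorem. By [11, Theorem 26], this route is closed when only recursive functions have to be refuted.

Second, Ott and Stephan [15] proved that a class is in **NUM** if a *single* machine learns all its images under primitive recursive operators. Their work also gives the conjecture for classes closed under finite variants. Non-empty classes of this kind are dense, so Theorem 2 contains that result, and it needs no closure property. See [13] for a survey.

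The main difficulty is the order of the quantifiers. In robust learning the machine is chosen after the operator, so the operator cannot be built to wait for that machine. Our operator instead waits for *any* program below a growing bound. From the machines that learn its image we then construct programs, and these eventually fall below the bound.

Section 2 fixes the notation. Section 3 treats robust **Ex**-learning, and Section 4 treats robust learning with refutation.

## 2. Notation and Preliminaries

For recursion theory we refer to [16]. We write $\mathcal T$ for the set of all total functions on $\mathbb N$ and $\mathcal R$ for the recursive ones. Their $\{0,1\}$-valued members, the *predicates*, form $\mathcal T_{0,1}$ and $\mathcal R_{0,1}$. We fix an acceptable numbering $\varphi$, a complexity measure $\Phi$ for it, and a pairing function with $\langle x,y\rangle\ge x$.

Finite initial segments of functions are treated as strings. Thus $f[n]=f(0)\cdots f(n-1)$, and $\sigma\subseteq\eta$ says that $\eta$ extends $\sigma$. Two strings are *incomparable* if neither extends the other. The empty string is $\varepsilon$. Program $i$ *computes* $\sigma$ if $\sigma\subseteq\varphi_i$. It does so *within $s$ steps* if moreover $\Phi_i(x)\le s$ for all $x<|\sigma|$. We let $\mathit{FINSUP}$ be the class of all functions $\sigma0^\infty$, and $\mathit{FINSUP}_{0,1}=\mathit{FINSUP}\cap\mathcal R_{0,1}$.

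For a binary string $\sigma$, let $[\![\sigma]\!]=\{g\in\mathcal T_{0,1}\mid\sigma\subseteq g\}$ be its *cone*. The uniform measure on $\mathcal T_{0,1}$ is $\mu$. A subset of $\mathcal T_{0,1}$ is *effectively closed* if its complement is the union of an r.e. set of cones. By compactness, emptiness of such a set is semi-decidable, uniformly in its description.

### 2.1. *Identification and Refutation*

A *machine* is a total computable map from strings to $\mathbb N$. In learning with refutation it may also output the symbol $\perp$. For $a\in\mathbb N$, we write $\eta=^af$ if $\eta$ and $f$ differ on at most $a$ arguments. We write $\eta=^*f$ if they differ on finitely many.

**Definition 1** (cf. [7, 1, 3]). A machine $\mathbf M$ $\mathbf{Ex}^a$-*identifies* $f\in\mathcal R$ if the sequence $\mathbf M(f[n])$ converges to a number $e$ with $\varphi_e=^af$. It $\mathbf{Bc}^a$-*identifies* $f$ if almost all its outputs on $f$ are numbers $e$ with $\varphi_e=^af$. A class is in $\mathbf{Ex}^a$, or in $\mathbf{Bc}^a$, if one machine identifies all its members in the respective sense. The superscript $0$ is omitted.

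A class is *r.e.* if it equals $\{\varphi_q\mid q\in Q\}$ for an r.e. set $Q$ of total programs. **NUM** consists of all subclasses of r.e. classes. It is closed under finite unions.

**Definition 2** ([11]). Let $\mathbf J$ be $\mathbf{Ex}^a$ with $a\in\mathbb N\cup\{*\}$, or $\mathbf{Bc}^a$ with $a\in\mathbb N$. Suppose $\mathbf M$ $\mathbf J$-identifies all members of $\mathcal C$.

(a) $\mathbf M$ witnesses $\mathcal C\in\mathbf{RelJ}$ if it outputs $\perp$ infinitely often on each $f\in\mathcal R$ that it does not $\mathbf J$-identify.

(b) $\mathbf M$ witnesses $\mathcal C\in\mathbf{WRefJ}$ if it converges to $\perp$ on each such $f$.

(c) $\mathbf M$ witnesses $\mathcal C\in\mathbf{RefJ}$ if (b) holds and an output $\perp$ is never followed by a number.

We use three known facts.

**(F1)** $\mathbf{NUM}\subseteq\mathbf{RelEx}\subseteq\mathbf{Ex}$, and **RelEx** is closed under union ([14]; see also [11, Propositions 1 and 5]).

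**(F2)** $\mathcal R_{0,1}\cap[\![\sigma]\!]\notin\mathbf{Bc}$ for every binary string $\sigma$ ([11, Proposition 7]).

**(F3)** There is a $p\in\mathcal R$ such that each $\varphi_{p(i)}$ is $\{0,1\}$-valued, extends $0^i1$ and is undefined on at most one argument, and such that
$$\mathcal B=\{0^\infty\}\cup\{g\in\mathcal T_{0,1}\mid(\exists i)[\varphi_{p(i)}\subseteq g]\}\notin\mathbf{Ex}$$
([11, Lemma 4 and Theorem 21], with $a=0$).

### 2.2. *Robust Learning*

Throughout, *operator* means general recursive operator, that is, a recursive operator mapping $\mathcal T$ into $\mathcal T$. An operator $\Theta$ is given by a total computable monotone map on strings, with $\Theta(f)=\bigcup_n\Theta(f[n])$. By compactness, for each string $\nu$ the set $\{g\in\mathcal T_{0,1}\mid\nu\subseteq\Theta(g)\}$ is a finite union of cones, which can be computed from $\nu$. The classes $\Theta(\mathcal C)$ are the *images* of $\mathcal C$.

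**Definition 3** (cf. [6, 12]). For a learning type $\mathbf I$, a class is in $\mathbf{RobustI}$ if all its images are in $\mathbf I$.

Images of r.e. classes are r.e. Hence $\mathbf{NUM}\subseteq\mathbf{RobustRelEx}\subseteq\mathbf{RobustEx}$.

**Definition 4.** A class $\mathcal C\subseteq\mathcal R$ is *dense* if every binary string is extended by a member of $\mathcal C$. It is *thick* if it has a dense image, and *thin* otherwise.

Superclasses of thick classes are thick, and images of thin classes are thin. Whether a class is thick depends only on the set of initial segments of its members.

## 3. Robust Ex-Learning

We first show that thickness is a weak requirement. We then characterize **NUM** in terms of unions, and use this characterization to locate the boundary of Bārzdiņš' conjecture.

### 3.1. *Thick Classes*

A *splitting system* is a computable map $w\mapsto\rho_w$ from binary strings to strings such that $\rho_{w0}$ and $\rho_{w1}$ are always incomparable extensions of $\rho_w$.

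**Proposition 1.** *Each of the following conditions implies that $\mathcal C$ is thick.*

(a) *For some splitting system, every $\rho_w$ is extended by a member of $\mathcal C$.*

(b) *$\mathcal C$ has a non-empty r.e. subclass without isolated points.*

(c) *For some $x$, the set $\{f(x)\mid f\in\mathcal C\}$ has an infinite r.e. subset.*

*Proof.* (a) On input $f$, start with $w=\varepsilon$. As long as $\rho_{wc}\subseteq f$ for some bit $c$, output $c$ and replace $w$ by $wc$. If there is no such $c$, output zeros forever. This operator maps every extension of $\rho_w$ to an extension of $w$.

(b) Let $\rho_\varepsilon=\varepsilon$. Given $\rho_w$, search for two different members of the subclass that extend it. Take incomparable initial segments of them as $\rho_{w0}$ and $\rho_{w1}$. Now apply (a).

(c) The set contains a recursive sequence $a_0<a_1<\cdots$. If $f(x)=a_k$, map $f$ to $w0^\infty$, where $w$ is the $k$-th binary string. Map all other functions to $0^\infty$. ∎

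By (c), every class containing the constant functions is thick. Condition (b) covers the classes that are complete in **Ex** in the sense of intrinsic complexity [4]. Indeed, a reduction maps $\mathit{FINSUP}$ effectively, continuously and one-to-one into such a class, cf. [10]. On the other hand, a convergent sequence of recursive predicates is thin, since each of its images has countable closure.

### 3.2. *A Characterization of NUM*

**Definition 5.** A class $\mathcal C\subseteq\mathcal R$ is *stable* if $\Theta(\mathcal C)\cup\mathcal D\in\mathbf{Ex}$ for every operator $\Theta$ and every r.e. class $\mathcal D\subseteq\mathcal R_{0,1}$.

The machine may depend on $\Theta$ and $\mathcal D$ in an arbitrary, non-effective way. Images of stable classes are stable. The following lemma is the core of the paper.

**Lemma 1.** *Every stable class $\mathcal C\subseteq\mathcal R_{0,1}$ is in* **NUM**.

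*Proof.* Let $\mathbf M$ **Ex**-identify $\mathcal C$. We define one operator, apply stability to it twice, and use the two resulting machines to enumerate a superclass of $\mathcal C$.

*The operator.* For $g\in\mathcal T_{0,1}$ and $s\in\mathbb N$, define the *budget*
$$b(g,s)=\max\{b\le s\mid(\forall x<b)[\Phi_{\mathbf M(g[s])}(x)\le s]\}.$$
The function $\Theta(g)$ is written from left to right in stages $s=0,1,\dots$.

> Stage $s$
>
> 1. Let $n$ be the number of bits released before this stage.
> 2. If some program $i\le b(g,s)$ computes $g[n]$ within $s$ steps, *release bit $n$*: append the two symbols $1,g(n)$.
> 3. Otherwise *pause*: append the symbol $0$.
>
> End stage $s$

An arbitrary $g\in\mathcal T$ is first replaced by $\lambda x.\min(1,g(x))$. Every stage terminates, so $\Theta$ is an operator. The string written before stage $s$ has length between $s$ and $2s$.

A *code word* is a concatenation of blocks $0$, $10$ and $11$. Its decomposition into blocks is unique. For a code word $\rho$, obtain $\operatorname{dec}(\rho)$ by deleting each block $0$ and replacing each block $1c$ by $c$. The map $\operatorname{dec}$ is monotone. The string written before a stage is a code word that decodes to $g[n]$, with $n$ as in step 1.

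*The first machine.* Let $\mathbf N_1$ **Ex**-identify $\Theta(\mathcal C)\cup\mathit{FINSUP}_{0,1}$. For each binary string $\rho$, the machine $\mathbf N_1$ identifies $\rho0^\infty$. So we can compute the least $k=k(\rho)$ such that program $\mathbf N_1(\rho0^k)$ computes $\rho$ within $k$ steps. Put
$$t(s)=1+\max\{k(\rho)\mid\rho\text{ binary},\ |\rho|\le2s\}.$$
Call $s$ *long* for $g$ if the construction of $\Theta(g)$ pauses at all of the stages $s,\dots,s+t(s)-1$.

*The second machine.* Let $r(s)=s+1+t(s+1)$. This function is increasing and satisfies $r(s)>s$. Let $u(n)=r^{(2n)}(0)$, where the superscript denotes iteration.

For $b\in\mathbb N$ and a binary string $\sigma$, define a predicate $d_{b,\sigma}\supseteq\sigma$ as follows. For $x\ge|\sigma|$, look for the least $i\le b$ that computes, within $u(x+1)$ steps, some binary extension of $\sigma$ of length $x+1$. Let $d_{b,\sigma}(x)=\varphi_i(x)$ if there is such an $i$, and $d_{b,\sigma}(x)=0$ otherwise.

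The class $\mathcal D$ of all $d_{b,\sigma}$ is r.e., so $\Theta(\mathcal D)$ is an r.e. class of predicates. Let $\mathbf N_2$ **Ex**-identify $\Theta(\mathcal C)\cup\Theta(\mathcal D)$.

Call $g$ *$m$-bounded* if all outputs of $\mathbf N_1$ and $\mathbf N_2$ on $\Theta(g)$ are at most $m$. In the first claim, $g$ is not assumed to be in $\mathcal C$, or even to be recursive.

**Claim 1.** *Suppose $g\in\mathcal T_{0,1}$ is $m$-bounded and $\mathbf M$ converges on $g$ to a non-total program. Then $\Theta(g)=\varphi_j$ for some $j\le m$.*

*Proof.* We distinguish two cases.

*Case 1.* Infinitely many $s$ are long for $g$.

Let $s$ be long, and let $\rho$ be the string written before stage $s$. Then $\rho0^{k(\rho)}\subseteq\Theta(g)$. Hence $\mathbf N_1(\rho0^{k(\rho)})$ is at most $m$, and this program computes $\rho$. So arbitrarily long initial segments of $\Theta(g)$ are computed by programs $j\le m$. One of these programs computes infinitely many of them, and is therefore a program for $\Theta(g)$.

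*Case 2.* Only finitely many $s$ are long for $g$.

Then every bit $n$ is released, say at stage $s_n$. There is an $n_0$ such that $s_n+1$ is not long for any $n\ge n_0$. For these $n$ we have $s_{n+1}\le r(s_n)$. Since $s_{n_0}\le r^{(s_{n_0})}(0)$, it follows that, for almost all $n$,
$$s_n\le r^{(n-n_0+s_{n_0})}(0)\le u(n).$$

The limit program of $\mathbf M$ on $g$ is not total, so the budgets $b(g,s)$ have an upper bound $b$. Hence, for almost all $n$, some program $i\le b$ computes $g[n]$ within $u(n)$ steps.

Choose $\sigma\subseteq g$ so long that this holds for all $n>|\sigma|$, and that every $i\le b$ with $\sigma\subseteq\varphi_i$ satisfies $\varphi_i\subseteq g$. Then $g=d_{b,\sigma}$. Thus $\mathbf N_2$ identifies $\Theta(g)$, and its final program is at most $m$. □

*The enumeration.* For $e,m\in\mathbb N$ and a binary string $\sigma$, let
$$P_{e,m,\sigma}=\{g\in[\![\sigma]\!]\mid g\text{ is }m\text{-bounded and }(\forall k\ge|\sigma|)[\mathbf M(g[k])=e]\}.$$
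These sets are uniformly effectively closed.

By the s-m-n theorem, we can compute from $(e,m,\sigma)$ a program $q=q(e,m,\sigma)$ that works as follows. It begins with $\varphi_q[|\sigma|]=\sigma$. Once $\alpha=\varphi_q[n]$ is defined, where $n\ge|\sigma|$, it dovetails three searches. The first to succeed determines $\varphi_q(n)$.

> (S1) Wait for $\varphi_e(n)$ to converge. The value is $\min(1,\varphi_e(n))$.
>
> (S2) Search for $j\le m$, a code word $\rho\subseteq\varphi_j$ and a bit $c$ with $\operatorname{dec}(\rho)=\alpha c$. The value is $c$.
>
> (S3) Wait for confirmation that $P_{e,m,\sigma}\cap[\![\alpha]\!]=\emptyset$. The value is $0$.

Call $(e,m,\sigma)$ *admissible* if $\varphi_e(x)$ is defined for all $x<q(e,m,\sigma)$. The admissible triples form an r.e. set.

**Claim 2.** *If $(e,m,\sigma)$ is admissible, then $q=q(e,m,\sigma)$ is total.*

*Proof.* Suppose that $\alpha=\varphi_q[n]$ is defined and all three searches for $\varphi_q(n)$ fail. Since (S1) fails, $e$ is not total. Since (S3) fails, there is a $g\in P_{e,m,\sigma}$ extending $\alpha$. By Claim 1, $\Theta(g)=\varphi_j$ for some $j\le m$.

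The machine $\mathbf M$ converges on $g$ to $e$, so admissibility gives $b(g,s)\ge q$ for almost all $s$. Also, for almost all $s$, the program $q$ itself computes each of $g[0],\dots,g[n]$ within $s$ steps. Therefore the construction of $\Theta(g)$ releases the bits $0,\dots,n$.

Hence some code word $\rho\subseteq\Theta(g)=\varphi_j$ decodes to $\alpha\,g(n)$. So (S2) succeeds, a contradiction. □

**Claim 3.** *Every $f\in\mathcal C$ equals $\varphi_{q(e,m,\sigma)}$ for some admissible triple.*

*Proof.* Let $e$ be the final program of $\mathbf M$ on $f$. It is total, so all triples beginning with $e$ are admissible. Both $\mathbf N_1$ and $\mathbf N_2$ converge on $\Theta(f)$, so $f$ is $m$-bounded for some $m$.

Call $j\le m$ *misleading* if there is a code word $\rho_j\subseteq\varphi_j$ with $\operatorname{dec}(\rho_j)\not\subseteq f$. Fix one such $\rho_j$ for each misleading $j$. Choose $\sigma\subseteq f$ so long that $f\in P_{e,m,\sigma}$ and $|\sigma|\ge|\operatorname{dec}(\rho_j)|$ for every misleading $j$. Let $q=q(e,m,\sigma)$.

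Assume inductively that $\alpha=\varphi_q[n]=f[n]$, where $n\ge|\sigma|$. Search (S1) terminates and gives $f(n)$. Search (S3) never succeeds.

Suppose that (S2) finds $j,\rho,c$ with $c\ne f(n)$. Then $j$ is misleading. The code words $\rho$ and $\rho_j$ are both initial segments of $\varphi_j$, so $\alpha c$ and $\operatorname{dec}(\rho_j)$ are comparable. As $|\operatorname{dec}(\rho_j)|\le n$, we get $\operatorname{dec}(\rho_j)\subseteq\alpha\subseteq f$, a contradiction. Hence $\varphi_q(n)=f(n)$. □

By Claims 2 and 3, the admissible triples yield an r.e. class containing $\mathcal C$. ∎

To pass to arbitrary functions, we use the standard diagonalization that turns large function values into large running times.

**Theorem 1.** *A class $\mathcal C\subseteq\mathcal R$ is in* **NUM** *iff it is stable.*

*Proof.* Necessity. **NUM** is closed under images and finite unions, and is contained in **Ex**.

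Sufficiency. Let $\Gamma(f)(\langle x,y\rangle)$ be $1$ if $f(x)=y$, and $0$ otherwise. Let
$$\Delta(f)(\langle i,x\rangle)=\begin{cases}1,&\text{if }\Phi_i(\langle i,x\rangle)\le f(x)\text{ and }\varphi_i(\langle i,x\rangle)=0;\\0,&\text{otherwise.}\end{cases}$$
The images $\Gamma(\mathcal C)$ and $\Delta(\mathcal C)$ are stable classes of predicates. By Lemma 1, some r.e. set $Q$ of total programs contains a program for each of their members.

For $i,j\in Q$, let $h_{i,j}(x)$ be the least $y\le\Phi_i(\langle i,x\rangle)$ with $\varphi_j(\langle x,y\rangle)=1$, and $0$ if there is none. These functions form an r.e. class.

Given $f\in\mathcal C$, choose $i,j\in Q$ with $\varphi_i=\Delta(f)$ and $\varphi_j=\Gamma(f)$. If $\Phi_i(\langle i,x\rangle)\le f(x)$ held for some $x$, then $\Delta(f)$ would differ from $\varphi_i$ at $\langle i,x\rangle$. So $f(x)<\Phi_i(\langle i,x\rangle)$ for all $x$, and $h_{i,j}=f$. ∎

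### 3.3. *The Boundary of the Conjecture*

In a thick class, one part can be mapped onto a prescribed r.e. class of predicates while the other part is transformed as we please. Thus robustness alone supplies the unions required by Theorem 1.

**Theorem 2.** *Every thick class in* **RobustEx** *is in* **NUM**.

*Proof.* Let $\mathcal C\in\mathbf{RobustEx}$, and let $\Lambda$ be an operator such that $\Lambda(\mathcal C)$ is dense. Truncating values at $1$, we may assume that $\Lambda$ outputs only predicates. For $c\in\{0,1\}$, put
$$\mathcal C_c=\{f\in\mathcal C\mid\Lambda(f)(0)=c\}.$$
By Theorem 1, it suffices to show that both $\mathcal C_c$ are stable.

Fix $c$, an operator $\Theta$ and an r.e. class $\mathcal D\subseteq\mathcal R_{0,1}$. We may assume $\mathit{FINSUP}_{0,1}\subseteq\mathcal D$. For binary $\sigma$, let $d_\sigma$ be the first extension of $\sigma$ in a fixed effective enumeration of $\mathcal D$. Every $d\in\mathcal D$ equals $d_\sigma$ for all sufficiently long $\sigma\subseteq d$.

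Define an operator $\Pi$ that reads its input in consecutive pairs. On a pair $(0,y)$ with $y\le1$, it outputs $y$. On the first pair of another form, it stops reading and completes its current output $\sigma$ to $d_\sigma$. Then for each $d\in\mathcal D$ there is a binary string $w_d$ all of whose total extensions are mapped to $d$.

Now let
$$\Theta'(f)=\begin{cases}\Theta(f),&\text{if }\Lambda(f)(0)=c;\\ \Pi\bigl(\lambda x.\Lambda(f)(x+1)\bigr),&\text{otherwise.}\end{cases}$$
For each $d\in\mathcal D$, density gives an $f\in\mathcal C$ such that $\Lambda(f)$ begins with the bit $1-c$ followed by $w_d$. For this $f$ we have $\Theta'(f)=d$. Consequently $\Theta(\mathcal C_c)\cup\mathcal D\subseteq\Theta'(\mathcal C)\in\mathbf{Ex}$. ∎

**Corollary 1.** *Let $\mathit{CONST}$ be the class of constant functions. For every $\mathcal C\subseteq\mathcal R$,*
$$\mathcal C\in\mathbf{NUM}\iff\mathcal C\cup\mathit{CONST}\in\mathbf{RobustEx}\iff\mathcal C\cup\mathit{FINSUP}_{0,1}\in\mathbf{RobustEx}.$$

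*Proof.* Both added classes are r.e. and thick. ∎

For the converse of Theorem 2 we need a form of the observation of Freivalds and Wiehagen [5] that an upper bound on a program suffices for learning.

**Lemma 2.** *Let $\nu_0,\nu_1,\dots$ be a computable sequence of strings. Let $\mathcal S$ consist of all $h\in\mathcal R$ such that $\{k\mid\nu_k\subseteq h\}$ is finite and contains a number at least as large as some program for $h$. Then $\mathcal S\in\mathbf{Ex}$.*

*Proof.* On $h[n]$, find the largest $k\le n$ with $\nu_k\subseteq h[n]$, taking $k=0$ if there is none. Let $I$ be the set of programs $i\le k$ that do not contradict $h[n]$ within $n$ steps. Output a program, depending only on $I$, that runs all members of $I$ in parallel and returns the first value found.

For $h\in\mathcal S$, both $k$ and $I$ converge. The final $I$ contains a program for $h$, and all its members compute subfunctions of $h$. ∎

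The next proof builds on the idea behind the counterexamples of [6, 12]: the $n$-th function remains self-describing under the first $n$ operators. In addition, we must keep its images away from those of a given class. Thinness makes this possible.

**Theorem 3.** *Let $\mathcal C\in\mathbf{RobustEx}$ be thin. Then there is a class $\mathcal F\subseteq\mathcal R_{0,1}$ such that $\mathcal F\notin\mathbf{NUM}$ and $\mathcal C\cup\mathcal F\in\mathbf{RobustEx}$.*

*Proof.* Let $\Theta_0,\Theta_1,\dots$ list all operators. Let $\psi^0,\psi^1,\dots$ list all total recursive functions of two arguments, and write $\psi^n_j=\lambda x.\psi^n(j,x)$. These lists are not effective. Each algorithm below uses only finitely many of their members.

*Step 1: separating the images.* We choose binary strings $\varepsilon=\sigma_{-1}\subseteq\sigma_0\subseteq\sigma_1\subseteq\cdots$. If $\Theta_i$ is constant on $[\![\alpha]\!]$ for some binary $\alpha\supseteq\sigma_{i-1}$, let $\sigma_i$ be such an $\alpha$.

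Otherwise call $i$ *splitting*. In this case, above every binary $\alpha\supseteq\sigma_{i-1}$ we can effectively find two binary strings with incomparable $\Theta_i$-images. Iterating this search from $\sigma_{i-1}$ gives binary strings $\alpha_w$ such that $w\mapsto\Theta_i(\alpha_w)$ is a splitting system. Since $\Theta_i(\mathcal C)$ is thin, Proposition 1(a) allows us to choose $\sigma_i$ among the $\alpha_w$ so that
$$\text{no member of }\Theta_i(\mathcal C)\text{ extends }\Theta_i(\sigma_i).\tag{1}$$

*Step 2: rare signals.* Fix a splitting $i$. Let $\beta_0,\beta_1,\dots$ effectively list all binary extensions of $\sigma_i$, each infinitely often.

Given $k$, find $2^k$ binary extensions of $\beta_k$ with pairwise incomparable $\Theta_i$-images. As $\nu$ ranges over these images, the sets $\{g\in\mathcal T_{0,1}\mid\nu\subseteq\Theta_i(g)\}$ are disjoint, and their measures are rationals that we can compute. So we can effectively select an image $\nu_{i,k}$ such that
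$$V_{i,k}=\{g\in\mathcal T_{0,1}\mid\nu_{i,k}\subseteq\Theta_i(g)\}$$
has measure at most $2^{-k}$. The set $V_{i,k}$ contains the cone of a known extension of $\beta_k$.

It follows that, given a binary $\alpha\supseteq\sigma_i$ and a number $l$, we can effectively find $k\ge l$ and a binary $\gamma\supseteq\alpha$ with $[\![\gamma]\!]\subseteq V_{i,k}$.

*Step 3: the functions.* Fix $n$, and let $S$ be the set of splitting $i\le n$. For $i\in S$, let $a_i\in\mathcal R$ satisfy $\varphi_{a_i(e)}=\Theta_i(\varphi_e)$ whenever $\varphi_e$ is total. We define recursive predicates $g_e$, uniformly in $e$.

Apply Step 2 successively to the members of $S$, starting from $\sigma_n$. This gives a binary $\gamma\supseteq\sigma_n$ such that, for each $i\in S$, we have $[\![\gamma]\!]\subseteq V_{i,k}$ for some $k\ge a_i(e)$. Put $K=|\gamma|+n+3$ and
$$W_j=\{g\in\mathcal T_{0,1}\mid\psi^n_j[K+j]\subseteq g\}\ \cup\ \bigcup_{i\in S}V_{i,K+j}.$$
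Then $\mu(W_j)\le(n+2)2^{-K-j}$, and hence $\sum_j\mu(W_j)<2^{-|\gamma|}$.

We avoid all $W_j$ by the usual martingale argument, cf. [17]. For binary $\alpha$, let
$$\delta(\alpha)=2^{|\alpha|}\sum_j\mu(W_j\cap[\![\alpha]\!]).$$
By the bound on $\mu(W_j)$, these reals are uniformly computable. Moreover $\delta(\gamma)<1$, and $\delta(\alpha)$ is the average of $\delta(\alpha0)$ and $\delta(\alpha1)$.

Starting with $\alpha=\gamma$, repeatedly search for a bit $c$ with $\delta(\alpha c)<1$ and append it. Let $g_e$ be the resulting predicate. It lies in no $W_j$, because $[\![\alpha]\!]\subseteq W_j$ implies $\delta(\alpha)\ge1$.

By the recursion theorem, $\varphi_e=g_e$ for some $e$. Let $f_n$ be this function. It has the following properties.

(i) $\sigma_n\subseteq f_n$.

(ii) $f_n\ne\psi^n_j$ for all $j$.

(iii) For each splitting $i\le n$, the set $\{k\mid\nu_{i,k}\subseteq\Theta_i(f_n)\}$ is bounded by $K$. It contains some $k\ge a_i(e)$, and $a_i(e)$ is a program for $\Theta_i(f_n)$.

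*Step 4: verification.* Let $\mathcal F=\{f_n\mid n\in\mathbb N\}$. By (ii), $\mathcal F\notin\mathbf{NUM}$.

Adding finitely many recursive functions to a class preserves membership in **Ex**: conjecture the added functions for as long as one of them fits the data. So it suffices to learn $\Theta_i(\mathcal C)\cup\mathcal F_i$ for each $i$, where $\mathcal F_i=\{\Theta_i(f_n)\mid n\ge i\}$.

If $i$ is not splitting, then $\mathcal F_i$ has a single element by (i), and we are done. If $i$ is splitting, then $\mathcal F_i\in\mathbf{Ex}$ by (iii) and Lemma 2. All members of $\mathcal F_i$ extend $\Theta_i(\sigma_i)$, while by (1) no member of $\Theta_i(\mathcal C)$ does. A machine can test for this initial segment and then run the learner for the appropriate class. ∎

Theorems 2 and 3 together give the announced dichotomy.

**Corollary 2.** *Let $\mathcal C\in\mathbf{RobustEx}$. Then every robustly* **Ex***-learnable superclass of $\mathcal C$ is in* **NUM** *iff $\mathcal C$ is thick.*

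## 4. Robust Learning with Refutation

For refuting machines, stability follows from closure under union, and no thickness assumption is needed.

**Theorem 4.** $\mathbf{RobustRelEx}=\mathbf{NUM}$.

*Proof.* The inclusion from right to left was noted in Section 2. Let $\mathcal C\in\mathbf{RobustRelEx}$. By (F1), $\Theta(\mathcal C)\cup\mathcal D\in\mathbf{RelEx}\subseteq\mathbf{Ex}$ for every operator $\Theta$ and every r.e. class $\mathcal D$. So $\mathcal C$ is stable, and Theorem 1 applies. ∎

In particular, each class in $\mathbf{RefEx}\setminus\mathbf{NUM}$, including those of [11, Corollary 9 and Theorem 26], has an image outside **RelEx**. The same proof gives $\mathbf{RobustI}=\mathbf{NUM}$ for *every* type $\mathbf I$ that is closed under union and satisfies $\mathbf{NUM}\subseteq\mathbf I\subseteq\mathbf{Ex}$.

Anomalies do not change this conclusion. The familiar way of removing them by cylindrification, cf. [6], respects all three modes of refutation.

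**Proposition 2.** *Let $\mathbf I\in\{\mathbf{Ref},\mathbf{WRef},\mathbf{Rel}\}$. Then*

(a) $\mathbf{RobustIEx}^a=\mathbf{RobustIEx}$ *for all* $a\in\mathbb N\cup\{*\}$,

(b) $\mathbf{RobustIBc}^a=\mathbf{RobustIBc}$ *for all* $a\in\mathbb N$.

*Proof.* Let $\operatorname{Cyl}(f)(\langle x,y\rangle)=f(x)$. It suffices to turn a refuting machine $\mathbf M$ that learns $\operatorname{Cyl}(\mathcal S)$ with anomalies into a refuting machine $\mathbf M'$ that learns $\mathcal S$ without them. On $f[n]$, the machine $\mathbf M'$ computes $e=\mathbf M(\operatorname{Cyl}(f)[n])$. If $e=\perp$, it outputs $\perp$. Otherwise it proceeds as follows.

For (a), let $v(e,y)$ be a program that on input $x$ returns the first value found among the $\varphi_e(\langle x,z\rangle)$ with $z\ge y$. Output $v(e,y)$ for the least $y\le n$ such that this program does not contradict $f[n]$ within $n$ steps, taking $y=n$ if there is none. If $\varphi_e=^*\operatorname{Cyl}(f)$, then all $v(e,y)$ are total and almost all of them compute $f$. So if $\mathbf M$ converges to such an $e$, then $\mathbf M'$ converges to the first correct $v(e,y)$.

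For (b), output a program that on input $x$ waits until $a+1$ of the computations $\varphi_e(\langle x,z\rangle)$, $z\le2a$, return the same value, and returns that value. If $\varphi_e=^a\operatorname{Cyl}(f)$, this program computes $f$.

In both cases, $\mathbf M'$ identifies $f$ whenever $\mathbf M$ identifies $\operatorname{Cyl}(f)$. The two machines output $\perp$ at the same positions. Hence $\mathbf M'$ refutes all other recursive functions in mode $\mathbf I$. ∎

Six robust types remain. We order the modes by $\mathbf{Ref}<\mathbf{WRef}<\mathbf{Rel}$ and the criteria by $\mathbf{Ex}<\mathbf{Bc}$. The separating classes in the next theorem come from [11, Theorems 21, 30 and 32]; what has to be added is their robust learnability. Part (c) of the proof is a one-shot refutable version of the known richness of robust **Bc**-learning [9, 15].

**Theorem 5.** *For modes $\mathbf I,\mathbf I'$ and criteria $\mathbf J,\mathbf J'\in\{\mathbf{Ex},\mathbf{Bc}\}$, we have $\mathbf{RobustIJ}\subseteq\mathbf{RobustI'J'}$ iff $\mathbf I\le\mathbf I'$ and $\mathbf J\le\mathbf J'$. In particular,*
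$$\mathbf{RobustRefEx}\subset\mathbf{RobustWRefEx}\subset\mathbf{RobustRelEx}=\mathbf{NUM}.$$

*Proof.* The stated inclusions follow from the definitions. The following three separations exclude all others.

(a) $\mathbf{RobustRelEx}\not\subseteq\mathbf{WRefBc}$.

The class $\mathit{FINSUP}_{0,1}$ is r.e. Suppose that $\mathbf M$ witnesses its membership in **WRefBc**. Then every binary string has a proper binary extension on which $\mathbf M$ outputs a number. By (F2), it also has one on which $\mathbf M$ outputs $\perp$. Searching for these extensions alternately gives a recursive function that $\mathbf M$ neither identifies nor weakly refutes.

(b) $\mathbf{RobustWRefEx}\not\subseteq\mathbf{RefBc}$.

Regard program $i$ as a possibly partial machine. Let $\tau_i$ be the first binary extension of $0^i1$ on which a dovetailed search finds that it outputs $\perp$, if there is one. Put
$$\mathcal A=\{0^\infty\}\cup\{\tau_i0^\infty\mid\tau_i\text{ is defined}\}.$$
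If machine $i$ witnessed $\mathcal A\in\mathbf{RefBc}$, then $\tau_i$ would be defined by (F2). The machine would then refute $\tau_i0^\infty\in\mathcal A$. So $\mathcal A\notin\mathbf{RefBc}$.

Given an operator $\Theta$, let $z=\Theta(0^\infty)$. On input $h$, output a fixed program for $z$ until a first argument $x$ with $h(x)\ne z(x)$ appears. Then compute $k$ with $|\Theta(0^k)|>x$. The only members of $\Theta(\mathcal A)$ that can equal $h$ are the $\Theta(\tau_i0^\infty)$ with $i<k$.

From now on, on $h[n]$, take the least $i<k$ such that $\tau_i$ is found within $n$ steps and $h[n]\subseteq\Theta(\tau_i0^\infty)$. Output a program for $\Theta(\tau_i0^\infty)$ that depends only on $i$, or $\perp$ if there is no such $i$. This machine identifies every $h\in\Theta(\mathcal A)$ and converges to $\perp$ on all other functions.

(c) $\mathbf{RobustRefBc}\not\subseteq\mathbf{Ex}$.

Take $\mathcal B\notin\mathbf{Ex}$ from (F3). It is effectively closed, all its members are recursive, and for each $k$ only finitely many of them lie outside $[\![0^k]\!]$.

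Given $\Theta$, let $z=\Theta(0^\infty)$ and $\mathcal B_\sigma=\{g\in\mathcal B\mid\sigma\subseteq\Theta(g)\}$. These sets are uniformly effectively closed. On $h[n]$, apply the first of the following rules that fits.

1. If $\mathcal B_{h[k]}=\emptyset$ is confirmed within $n$ steps for some $k\le n$, output $\perp$.
2. If $h[n]\subseteq z$, output a program for $z$.
3. Output a program that on input $x$ searches for a $y$ such that $\{g\in\mathcal B_{h[n]}\mid\Theta(g)(x)\ne y\}$ is empty, and returns $y$.

If $h\notin\Theta(\mathcal B)$, then some $\mathcal B_{h[k]}$ is empty by compactness. So rule 1 eventually applies, and once it does, it applies forever.

If $h\in\Theta(\mathcal B)$, rule 1 never applies, and the case $h=z$ is covered by rule 2. For $h\ne z$, as soon as $h[n]\not\subseteq z$, the set $\mathcal B_{h[n]}$ is disjoint from some cone $[\![0^k]\!]$ and hence finite. For all large $n$ it is therefore non-empty and consists only of preimages of $h$. For these $n$, rule 3 outputs a program for $h$. ∎

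Finally, Theorem 2 does not extend to behaviorally correct learning. The class $\mathcal B\cup\mathit{FINSUP}$ is dense and is not in **Ex**. It is robustly **Bc**-learnable: run the machine of part (c), and after a refutation switch to enumeration of $\Theta(\mathit{FINSUP})$.
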